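# A Short Proof of Bounded Input Bounded State Stability for Strongly Forward Regular Systems with Negative Lyapunov Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tranninger, Zhuk, Steinberger, Fridman and Horn showed that a linear time varying system with bounded coefficients is bounded input bounded state stable if its Lyapunov exponents are negative and strongly forward regular. This note proves their theorem in full by comparing the transition matrices over time windows of equal length with one constant triangular matrix. No scalar case, induction over the states or perturbation argument is needed. The same comparison is applied to their theorem on the error of a tangent space observer. Two scalar examples show that this second theorem is false as printed. Its exponential stability part is proved under the additional assumption that certain time averages exist. Its input-to-state part is proved under a condition that is necessary and sufficient for the observer gain to achieve uniform exponential stability.

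**Key words.** linear time varying system, Lyapunov exponents, QR decomposition, bounded input bounded state stability, detectability

## 1. Introduction

An observer for a system with unknown inputs should keep the estimation error bounded as long as these inputs are bounded. For linear time varying systems, negative Lyapunov exponents of the error dynamics do not guarantee this. In [13], strong forward regularity is introduced to close the gap. The central stability result there, [13, Theorem 3.3], states that a system with bounded coefficients and negative, strongly forward regular exponents is bounded input bounded state (BIBS) stable. It is applied in [13, Theorem 4.4] to the observer of Frank and Zhuk [6].

The proof in [13] has two stages. A scalar equation is embedded in a second order system and estimated with a logarithmic norm. The general system is then brought to triangular form, and its states are bounded one after another. The first stage can be shortened to a direct integration, but the induction remains, as does the need to bound the transformed coefficients.

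The other standard route makes the off-diagonal coefficients small by a diagonal rescaling and then applies a perturbation estimate; see [1] for these tools. One may also quote the fact that the diagonal of a bounded triangular system determines its dichotomy spectrum [4, 5], as is done for a Riccati based observer in [12]. That fact, however, already contains the difficulty. The non-uniform part of the observer analysis in [13] relies on a further result, Lyapunov's theorem on the exponents of regular triangular systems, which has its own inductive proof [3].

This note replaces these arguments by one observation. Over a time window of length $T$, the triangular transition matrix has entries of modulus at most $e^{aT}$, where $a$ bounds the system matrix. If its diagonal entries are at most $q$, it is dominated entrywise by a *constant* matrix whose only eigenvalue is $q$. Products over several windows are then estimated by the binomial formula. Many windows of fixed length give the BIBS theorem. A fixed number of long windows gives the required part of Lyapunov's theorem.

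The ingredients are known. Entrywise comparison of triangular products is used for discrete time switched systems, for instance by Morris [8, Proposition 2.3], who credits his method to Varney. Nilpotency of the off-diagonal part is a familiar way to bound such products; see [10, Section 4] for a recent account. Window averages of the QR diagonal appear in [5, 12], and Corollary 3.3 and Proposition 3.4 below are classical statements. The contribution is the short common proof, together with the correction of [13, Theorem 4.4].

Section 2 fixes the definitions, and Section 3 proves the BIBS theorem. Section 4 treats the observer. The counterexamples are given in Section 5, followed by concluding remarks in Section 6.

*Notation.* The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. Absolute values and inequalities of matrices are understood entrywise. Thus $|G|\le M$ and $|G'|\le M'$ imply $|GG'|\le MM'$ and $\|G\|\le\|M\|$. The initial time is $0$. The mean of a function $g$, if it exists, is $\bar g=\lim_{t\to\infty}\frac1t\int_0^t g$.

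## 2. Preliminaries

### 2.1. Stability Notions

Consider
$$
\dot x=A(t)x+D(t)w(t),\qquad x(0)=x_0\in\mathbb R^n, \tag{1}
$$
where $A$, $D$ and $w$ are measurable and bounded, and $\|A(t)\|\le a$. The transition matrix of $\dot x=Ax$ is denoted by $\Phi(t,s)$. It obeys the usual bound $\|\Phi(t,s)\|\le e^{a(t-s)}$ for $t\ge s$.

**Definition 2.1 (Stability).** System (1) is

- *exponentially stable* if $\|\Phi(t,0)\|\le ce^{-\gamma t}$ for some $c,\gamma>0$ and all $t\ge0$;
- *uniformly exponentially stable* if $\|\Phi(t,s)\|\le ce^{-\gamma(t-s)}$ for some $c,\gamma>0$ and all $t\ge s\ge0$;
- *BIBS stable* if $\sup_t\|x(t)\|$ has a finite bound depending only on $x_0$ and $\sup_t\|w(t)\|$.

### 2.2. QR Decomposition

Let $X$ be a fundamental matrix of $\dot x=Ax$. Gram–Schmidt orthogonalization gives $X=\mathbf Q\mathbf R$, with $\mathbf Q$ orthogonal and $\mathbf R$ upper triangular with positive diagonal. Both factors are smooth functions of $X$ and hence locally absolutely continuous in $t$. The matrix $B=\dot{\mathbf R}\mathbf R^{-1}$ is upper triangular, with diagonal entries $b_i=\dot{\mathbf R}_{ii}/\mathbf R_{ii}$.

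The matrix
$$
U(t,s)=\mathbf R(t)\mathbf R(s)^{-1}=\mathbf Q(t)^\top\Phi(t,s)\mathbf Q(s)
$$
is upper triangular and satisfies $U(t,\tau)U(\tau,s)=U(t,s)$. Its two expressions show that, for $t\ge s$,
$$
U_{ii}(t,s)=\exp\int_s^t b_i,\qquad \|U(t,s)\|=\|\Phi(t,s)\|\le e^{a(t-s)}. \tag{2}
$$

### 2.3. Lyapunov Exponents and Regularity

Let $\lambda_i=\limsup_{t\to\infty}\frac1t\log\|X_i(t)\|$, where $X_i$ is the $i$-th column of $X$. In [13], $X(0)$ is an ordered normal Lyapunov basis, so that $\lambda_1\ge\dots\ge\lambda_n$ are the Lyapunov exponents. The proofs in Section 3 work for every fundamental matrix.

**Definition 2.2 (Strong forward regularity, [13]).** The exponent $\lambda_i$ is *forward regular* if $\bar b_i$ exists. A negative exponent $\lambda_i$ is *strongly forward regular* if, in addition, there are arbitrarily small $\epsilon>0$ for which $b_i+\epsilon$ is quasi-integrable. This means that its positive part or its negative part has a finite integral over $[0,\infty)$.

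The corresponding notion for non-negative exponents is not needed. Since $\mathbf R_{ii}\le\|X_i\|$, a forward regular exponent satisfies $\bar b_i\le\lambda_i$.

## 3. Bounded Input Bounded State Stability

### 3.1. Comparison with a Constant Matrix

**Lemma 3.1 (Constant majorant).** Let $s\ge0$ and $T,q>0$, and divide $[s,s+jT]$ into $j$ windows of length $T$. If $\exp\int_J b_i\le q$ for each of these windows $J$ and every $i$, then
$$
\|\Phi(s+jT,s)\|\le q^j\left(1+\frac{jn\,e^{aT}}{q}\right)^{n-1}. \tag{3}
$$

*Proof.* Let $N$ have ones above the diagonal and zeros elsewhere, so that $N^n=0$ and $\|N\|\le n$. By (2), the matrix $U$ of each window satisfies
$$
|U|\le M:=qI+e^{aT}N .
$$
Multiplying these inequalities gives $|U(s+jT,s)|\le M^j$. By the binomial formula,
$$
\|\Phi(s+jT,s)\|\le\|M^j\|\le\sum_{l=0}^{n-1}\binom jl q^{j-l}\big(ne^{aT}\big)^l ,
$$
and (3) follows from $\binom jl\le j^l$. ∎

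### 3.2. Uniform Case

The following is [13, Theorem 3.3]. It includes the scalar result [13, Theorem 3.2], and $A$ need not be continuous.

**Theorem 3.2 (BIBS stability).** If all Lyapunov exponents of $\dot x=Ax$ are negative and strongly forward regular, then system (1) is uniformly exponentially stable and BIBS stable.

*Proof.* Choose $\epsilon_i\in(0,-\lambda_i)$ such that $b_i+\epsilon_i$ is quasi-integrable. This function has negative mean, so its negative part has infinite integral. Its positive part therefore has a finite integral $K_i$, and
$$
\int_s^{s+T}b_i\le K_i-\epsilon_iT\qquad\text{for all }s,T\ge0. \tag{4}
$$
Hence there are $T,\rho>0$ with
$$
\int_s^{s+T}b_i\le-\rho\qquad\text{for all }s\ge0\text{ and all }i. \tag{5}
$$
Apply Lemma 3.1 with $q=e^{-\rho}$ and $j=\lfloor (t-s)/T\rfloor$. The remaining part of $[s,t]$ contributes a factor of at most $e^{aT}$. Thus
$$
\|\Phi(t,s)\|\le e^{aT}\big(1+jne^{aT+\rho}\big)^{n-1}e^{-\rho j}\le ce^{-\gamma(t-s)}
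$$
with $\gamma=\rho/(2T)$ and a constant $c$ independent of $s$ and $t$. Variation of constants yields
$$
\|x(t)\|\le c\|x_0\|+\frac c\gamma\,\sup_\tau\|D(\tau)w(\tau)\|. \qquad ∎
$$

Strong forward regularity entered only through (5), and that condition is exact.

**Corollary 3.3 (Window criterion).** System (1) is uniformly exponentially stable if and only if (5) holds for some $T,\rho>0$. In this case it is BIBS stable.

*Proof.* Sufficiency and BIBS stability were just shown. Conversely, uniform exponential stability and (2) give $\exp\int_s^{s+T}b_i\le ce^{-\gamma T}$. This implies (5) for large $T$. ∎

### 3.3. Non-Uniform Case

Now the number of windows is fixed and their length grows. This case is needed only for the observer.

**Proposition 3.4 (Mean criterion).** Suppose that all means $\bar b_i$ exist. Then system (1) is exponentially stable if and only if they are all negative.

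*Proof.* Necessity follows from $\exp\int_0^tb_i\le\|\Phi(t,0)\|$.

For sufficiency, choose $\alpha>0$ with $\bar b_i<-\alpha$ for all $i$. Fix an integer $j$ such that $\delta:=j\alpha-(n-1)(a+\alpha)>0$. For $l=0,\dots,j-1$,
$$
\frac1T\int_{lT}^{(l+1)T}b_i\;\longrightarrow\;(l+1)\bar b_i-l\bar b_i=\bar b_i\qquad(T\to\infty).
$$
For all large $T$, Lemma 3.1 therefore applies with $s=0$ and $q=e^{-\alpha T}$. It gives
$$
\|\Phi(jT,0)\|\le(1+jn)^{n-1}e^{-\delta T}.
$$
Setting $T=t/j$ proves exponential decay for all large $t$. The remaining bounded interval only affects the constant. ∎

## 4. Detectability and Observer Design

### 4.1. Observer Design

Let system (1) have the output $y=C(t)x$, with $C$ measurable and bounded. Known inputs cancel in the estimation error and are omitted. As in [13, Section 4], assume throughout this section that all means $\bar b_i$ exist and that the first $k$ directions are the non-stable ones:
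$$
\bar b_i\ge0\quad(i\le k),\qquad \bar b_i<0\quad(i>k).
$$

Write $\mathbf Q=[\,Q\;\;Q_\perp]$, where $Q$ has $k$ columns, and factor $C^\top CQ=\tilde Q\tilde R$ by Gram–Schmidt orthogonalization. Following [6], a dependent column produces a zero column of $\tilde Q$ and a zero row of $\tilde R$. Both factors are then measurable and bounded, and $\tilde Q^\top C^\top CQ=\tilde R$. Put
$$
r_i=\tilde R_{ii}\ge0\quad(i\le k),\qquad r_i=0\quad(i>k).
$$

The observer of [6, 13] is
$$
\dot{\tilde x}=A\tilde x+L(y-C\tilde x),\qquad L=pQ\tilde Q^\top C^\top,\quad p>0 .
$$
Its error $\xi=x-\tilde x$ satisfies
$$
\dot\xi=(A-LC)\xi+Dw. \tag{6}
$$

**Definition 4.1 (Directional detectability, [6, 13]).** The pair $(A,C)$ is *directionally detectable* if $\limsup_{t\to\infty}\frac1t\int_0^tr_i>0$ for every $i\le k$.

### 4.2. Stability Analysis of the Error System

Two claims are made in [13, Theorem 4.4].

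- **(a)** Some $p>0$ makes (6) exponentially stable if and only if $(A,C)$ is directionally detectable.
- **(b)** If, moreover, $C^\top CQ$ has full rank for almost all $t$, and the exponents of the non-detectable directions are negative and strongly forward regular, then some $p>0$ makes (6) BIBS stable.

Section 5 disproves (b) and the "if" part of (a). The next theorem and its corollary replace them.

**Theorem 4.2 (Stability of the observer error).** Under the assumptions of Section 4.1, the following statements hold.

(i) If some $p>0$ makes (6) exponentially stable, then $(A,C)$ is directionally detectable. The converse holds if the means $\bar r_1,\dots,\bar r_k$ exist. In that case, the stabilizing parameters are exactly those with $p\bar r_i>\bar b_i$ for all $i\le k$.

(ii) Some $p>0$ makes (6) uniformly exponentially stable if and only if there are $T,\rho>0$ such that
$$
\max\left\{\int_s^{s+T}r_i,\;-\int_s^{s+T}b_i\right\}\ge\rho\qquad\text{for all }s\ge0\text{ and all }i. \tag{7}
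$$
If (7) holds, then (6) is uniformly exponentially stable and BIBS stable for every $p\ge1+aT/\rho$.

*Proof.* The first step is the change of coordinates used in [6, 13]. Differentiating $\mathbf R=\mathbf Q^\top X$ gives $B=\dot{\mathbf Q}^\top\mathbf Q+\mathbf Q^\top A\mathbf Q$. For $w=0$, the variable $z=\mathbf Q^\top\xi$ thus satisfies
$$
\dot z=\big(B-\mathbf Q^\top LC\mathbf Q\big)z=\left(B-p\begin{bmatrix}\tilde R&\tilde Q^\top C^\top CQ_\perp\\0&0\end{bmatrix}\right)z .
$$
The fundamental matrix $Z$ of this system with $Z(0)=I$ is upper triangular, with $Z_{ii}(t)=\exp\int_0^t(b_i-pr_i)$. Hence $\mathbf QZ$ is a fundamental matrix of (6), already in QR form. Since $A-LC$ is bounded and measurable, (2) and Section 3 apply to (6), with $b_i-pr_i$ in place of $b_i$ and with a bound for $A-LC$ in place of $a$.

(i) Exponential stability and (2) give $\exp\int_0^t(b_i-pr_i)\le ce^{-\gamma t}$. For $i\le k$ it follows that
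$$
\liminf_{t\to\infty}\frac1t\int_0^tr_i\ge\frac{\bar b_i+\gamma}{p}>0 .
$$
If the means $\bar r_i$ exist, Proposition 3.4 shows that (6) is exponentially stable exactly when $\bar b_i-p\bar r_i<0$ for all $i$. This is automatic for $i>k$. For $i\le k$ it holds for large $p$ whenever $\bar r_i>0$.

(ii) Assume (7) and $p\ge1+aT/\rho$. Fix $i$ and a window $J$ of length $T$. By (2) for the original system, $\int_Jb_i\le aT$. If $\int_Jr_i\ge\rho$, then
$$
\int_J(b_i-pr_i)\le aT-p\rho\le-\rho .
$$
Otherwise $\int_Jb_i\le-\rho$, and the same bound follows from $r_i\ge0$. Corollary 3.3 gives both stability properties.

Conversely, let (6) be uniformly exponentially stable. Corollary 3.3 provides $T,\rho'>0$ such that $p\int_Jr_i-\int_Jb_i\ge\rho'$ for all $i$ and all windows $J$ of length $T$. Hence (7) holds with $\rho=\rho'/(1+p)$. ∎

Condition (7) says that, on every window, each direction is observed or decays by itself. An alternative of this kind underlies the discrete time detectability notion of Anderson and Moore [2]. It yields claim (b) once the rank assumption is made uniform.

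**Corollary 4.3 (Uniform rank condition).** Let $\lambda_{k+1},\dots,\lambda_n$ be negative and strongly forward regular. Suppose that the smallest singular value of $C^\top CQ$ is at least $\sigma>0$ outside a set of finite measure $\mu$. Then (6) is BIBS stable for all sufficiently large $p$.

*Proof.* Outside the exceptional set, $\tilde R$ has the same singular values as $C^\top CQ$. Its eigenvalues $r_1,\dots,r_k$ are therefore at least $\sigma$, so $\int_s^{s+T}r_i\ge\sigma(T-\mu)$ for $i\le k$. For $i>k$, estimate (4) holds. Thus (7) is satisfied with $\rho=1$ and large $T$. ∎

The argument for (b) in [13] passes through the assertion that the functions $b_i-pr_i$ yield negative, strongly forward regular exponents. Whenever this is true, these functions satisfy (5), and hence (7) holds. Theorem 4.2(ii) therefore covers every case in which that argument is valid.

Condition (7) is also sharp for BIBS stability in the following sense. For a bounded continuous system matrix, BIBS stability with $D=I$ implies uniform exponential stability [7, 9]. If $A$, $C$ and $L$ are continuous, (7) is thus necessary for BIBS stability of (6) with $D=I$. This fact is not used in any proof above.

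## 5. Examples

Let $n=k=1$ and $A=D=1$. Remove from $[0,\infty)$ a sequence of disjoint bounded open intervals, called gaps, and denote the remaining set by $E$. Define
$$
C(t)=e^{-\operatorname{dist}(t,E)/2}.
$$
This function is bounded, continuous and positive. Here $Q=\tilde Q=1$ and $r_1=C^2\le1$, so $C^\top CQ$ has full rank for every $t$. The only Lyapunov exponent is $1$, and it is forward regular. The error system is
$$
\dot\xi=(1-pr_1)\xi+w .
$$
Moreover, $r_1=1$ on $E$, and the integral of $r_1$ over any gap is at most $2$.

**Example 5.1 (Full rank does not give BIBS stability).** Take the gaps $(2^j,2^j+j)$ for $j\ge1$. Their total length in $[0,t]$ is $O(\log^2t)$, so $\bar r_1=1$. The pair $(A,C)$ is directionally detectable, and all assumptions of (b) hold. For $w=1$, $\xi(0)=0$ and $t_j=2^j+j$, however,
$$
\xi(t_j)\ge\int_{2^j}^{t_j}\exp\left(\int_s^{t_j}(1-pr_1)\right)ds\ge je^{-2p}.
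$$
The error is unbounded for every $p>0$, although the system is exponentially stable for $p>1$. The step that fails in [13] is the inference that a positive $r_i$ makes $b_i-pr_i$ negative almost everywhere for large $p$.

**Example 5.2 (An upper limit does not give exponential stability).** Take the gaps $((2j)!,(2j+1)!)$ for $j\ge1$. The average of $r_1$ over $[0,(2j)!]$ is at least $1-1/(2j)$, so $(A,C)$ is directionally detectable. For $t_j=(2j+1)!$, however,
$$
\int_0^{t_j}(1-pr_1)\ge(2j+1)!-p\big((2j)!+2\big)\longrightarrow\infty .
$$
For every $p>0$, the nonzero solutions with $w=0$ are unbounded. This disproves the "if" part of (a), which is also stated in Proposition 3.7 of the arXiv version of [6]. The existence of $\bar r_i$ is used tacitly in [13, equation (52)] and cannot simply be omitted from Theorem 4.2(i).

## 6. Conclusion and Outlook

Comparison with one constant triangular matrix proves the BIBS theorem of [13] under its original assumptions. The same estimate gives the non-uniform stability criterion needed for the observer, and it leads to a corrected form of the observer theorem.

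The sliding mode reconstruction in [13, Section 5] is not re-examined here. It requires a bounded estimation error, which condition (7) provides and the almost everywhere rank condition does not. It would be of interest to see whether a block version of Lemma 3.1 also shortens the analysis of the later subspace observers in [11, 12].
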